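# The Price of Not Enumerating Fusions: Sharp Worst-Case Bounds for Gaussian Linear PEARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its all-subsets form, PEARL (Li, Gong and Zhang, 2025) fits a predictor to each of the $2^M-1$ concatenations of $M$ representations and averages the predictors with cross-validated simplex weights. We determine the worst-case price of avoiding this enumeration. The setting is a Gaussian linear model with representations of equal dimension, least squares predictors, and a sample much larger than the dimension. There the full concatenation alone has excess risk at most $(1+o(1))M^2$ times that of the best fixed weights. We construct problems of polynomial size, with strongly collinear representations, on which PEARL realizes this entire gain while three kinds of shortcut asymptotically realize none of it. First, for one fixed family of representations, deleting any single candidate other than the full concatenation forfeits the gain for some target. Second, under the randomized strong exponential time hypothesis, so does every algorithm that outputs simplex weights in time $2^{(1-\epsilon)M}$ times a polynomial. Third, under a pseudorandomness assumption implied by the hardness of factoring Blum integers for circuits, so does every polynomial-time predictor of any form. The factor $M^2$ is sharp, including its leading constant, and so is the time exponent in the second result.

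*Running title*: The price of not enumerating fusions

## 1 Introduction

A practitioner often has several pretrained representations of the same input and must decide how to use them together. The simplest choice, called Fusion, concatenates all of them and fits one downstream model. Li, Gong and Zhang (2025) proposed a richer method, PEARL, in the tradition of frequentist model averaging (Hansen, 2007). In the form used in most of their experiments, it fits a model to every nonempty subset of the $M$ representations and combines the fits by cross-validation. They establish asymptotic optimality and report clear gains over Fusion. They also note that a pool of all subsets raises concerns about computation and redundancy.

Several authors have looked for ways to avoid such a pool. Zhu et al. (2023) reduce all-subset averaging to a small problem by a singular value decomposition, under conditions on the dimension and the oracle risk. Liu and Jiang (2026) select encoders greedily. Cui and Yang (2026) ask how much of the all-subset gain a small collection of models can retain, and whether such a collection can be built from data. They give positive answers for orthogonal designs, and show that a small collection retains part of the gain in a correlated design.

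The lower bounds we know of do not settle these questions for general representations. Peng (2025) shows that a factor of order $\log p$ is the statistical price of all-subset averaging with $p$ orthogonal regressors, whatever the running time. Computational lower bounds are available for sparse regression (Zhang, Wainwright and Jordan, 2014; Foster, Karloff and Thaler, 2015; Gupte, Vafa and Vaikuntanathan, 2024; Lin, Mirrokni and Woodruff, 2026), but their benchmark is a single subset. For representations of equal dimension, Fusion is already within a factor of about $M$ of the best single subset. Hardness of selection therefore cannot give a gap larger than $M$.

This paper shows that the gap for averaging is $(1+o(1))M^2$. We work with Gaussian linear representations of equal dimension, least squares downstream models, and excess squared-error risk. When the sample size is large relative to the dimension, the best fixed weights gain at most this factor over Fusion. We construct strongly collinear problems, of size polynomial in $M$, on which the actual $K$-fold PEARL predictor gains all of it. On such problems we prove three lower bounds.

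1. **Pruning.** There is one family of representations in which each of the $2^M-2$ candidates other than Fusion is indispensable. If it is deleted, then for some target no convex combination of the remaining candidates asymptotically beats Fusion. This result is unconditional.
2. **Searching.** Under the randomized strong exponential time hypothesis, an algorithm that outputs simplex weights needs time $2^{(1-o(1))M}$ in the worst case to beat Fusion by any fixed percentage. It may use the labels in any way.
3. **Abandoning averaging.** If there are pseudorandom generators computed by small formulas, then no polynomial-time predictor beats Fusion by a fixed percentage on all these problems.

The mechanism is that a large candidate with a tiny weight adds almost no variance, yet can cancel a large bias. The bias it cancels can be made a complicated Boolean function of the representations it contains.

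Several ingredients are borrowed. Variance reduction by averaging groups that share a dominant direction appears in Example 1 of Cui and Yang (2026). We encode formulas by the connectivity span program (Karchmer and Wigderson, 1993; Belovs and Reichardt, 2012) and remove negations by the slice argument of Berkowitz (1982). Deriving hardness of learning from pseudorandomness is a classical method (Valiant, 1984; Kharitonov, 1993; Daniely and Vardi, 2021).

Section 2 specifies the model and the procedures. Section 3 states the results, Section 4 builds the examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Method

### 2.1 Representation Learning Process

Let $x\sim N(0,I_D)$. The $m$-th representation is
$$f_m(x)=B_m^Tx\in\mathbb R^d,\qquad m\in[M]=\{1,\dots,M\}.$$
Each $B_m$ has rank $d$ and $(B_1,\dots,B_M)$ has rank $D$, so $d\le D\le Md$. Any centered, jointly Gaussian representations with nonsingular individual covariances can be written in this way.

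The matrices $B_m$ are known. Thus the first stage of PEARL makes no error, and unlabeled data carry no further information.

### 2.2 Downstream Task Analysis

The response is $y=\theta^Tx+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $x$. We observe $n$ independent pairs, collected as $Y=X\theta+\boldsymbol\varepsilon$. A *problem* is a tuple $(B_1,\dots,B_M,\theta,n)$.

For a nonempty $T\subseteq[M]$, let $V_T$ be the span of the columns of the $B_m$ with $m\in T$, and let $P_T$ be the orthogonal projection onto $V_T$. Least squares on the concatenation indexed by $T$ gives
$$\hat\theta_T=\arg\min_{b\in V_T}\|Y-Xb\|.$$
Fusion is the candidate $T=[M]$. We call all other candidates *proper*. Let $\mathcal W$ be the simplex of weights on the $2^M-1$ candidates, and put
$$\hat\theta(w)=\sum_Tw_T\hat\theta_T,\qquad P_w=\sum_Tw_TP_T. \tag{1}$$

The excess risk of a prediction $\hat y$ for a new observation is
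$$\mathcal E=E(\hat y-y_{\rm new})^2-1=E(\hat y-\theta^Tx_{\rm new})^2 .$$
For fixed weights it equals $\mathcal E(w)=E\|\hat\theta(w)-\theta\|^2$.

Theorem 1 of Li, Gong and Zhang (2025) compares total risks, which include the noise variance. When $D/n\to0$, Fusion is already asymptotically optimal on that scale. Our results do not contradict that theorem. They describe what it costs to obtain the same conclusion for excess risk, where the methods differ.

### 2.3 Weight Choice Criterion

Fix $K\ge2$ and split the sample into $K$ folds of equal size. Let $\tilde y_{i,T}$ be the prediction for observation $i$ from candidate $T$, fitted without the fold that contains $i$. PEARL takes a minimizer $\hat w\in\mathcal W$ of
$$\mathrm{CV}(w)=\frac1n\sum_{i=1}^n\Big(y_i-\sum_Tw_T\tilde y_{i,T}\Big)^2$$
and predicts with $\hat\theta(\hat w)$. We allow an optimization error of $1/n$.

### 2.4 Competing Procedures

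A *weighting algorithm* reads the $B_m$ and the labeled sample, and prints the nonzero entries of some $w\in\mathcal W$. Its risk is that of the resulting average (1). A *predictor* also reads $x_{\rm new}$ and prints an arbitrary number.

Both may be randomized. They receive the rational matrices $B_m$ exactly, and the data rounded to a number of binary digits given by any fixed polynomial in $n$. For the rational targets used below, such data can be simulated in polynomial time with exponentially small error in total variation. We suppress these errors.

## 3 Theoretical Results

Theorem 1 needs no complexity assumption. Theorem 2 uses Assumption 1, and Theorem 3 uses Assumption 2.

**Assumption 1.** For every $\epsilon>0$ there is a $c$ such that no bounded-error randomized algorithm decides satisfiability of $c$-CNF formulas on $M$ variables in time $O(2^{(1-\epsilon)M})$.

This is the randomized strong exponential time hypothesis, which originates in Impagliazzo and Paturi (2001).

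A *formula* is a binary tree of AND and OR gates whose leaves are variables or their negations. It is *monotone* if it has no negations.

**Assumption 2.** For every fixed integer $a\ge 2$ and all large $k$, there are a distribution $\mathcal K_k$ on $\{0,1\}^k$ and formulas $G_1,\dots,G_{k^a}$, each with at most $k$ leaves, with the following property. Circuits of size polynomial in $k$ distinguish $(G_i(u))_{i\le k^a}$, $u\sim\mathcal K_k$, from a uniform string with advantage only $k^{-\omega(1)}$.

Assumption 2 holds if there are pseudorandom functions in $\mathsf{NC}^1$ that are secure against circuits. To see this, take the security parameter to be a small power of $k$, pad the key, and let $G_i(u)$ be the first output bit at input $i$ under key $u$. Naor and Reingold (2004) construct such functions, with a preprocessed key, from the decisional Diffie–Hellman assumption and from the hardness of factoring Blum integers. Preprocessing is harmless because $\mathcal K_k$ is arbitrary.

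### 3.1 The Largest Possible Gain

**Proposition 1.** For every problem with $n\ge D+2$,
$$\inf_{w\in\mathcal W}\mathcal E(w)\ge\frac{d^2}{nD}\ge\frac d{Mn},\qquad \mathcal E_{\rm Fusion}=\frac D{n-D-1}\le\frac{Md}{n-D-1}.$$

When $D/n\to0$, Fusion is therefore within a factor $(1+o(1))M^2$ of the averaging oracle. We single out problems on which this bound is attained and PEARL matches the oracle.

**Definition.** A sequence of problems with $M\to\infty$ is *extremal* if $d$, $D$, $n$ and the bit lengths of the $B_m$ and $\theta$ are at most $M^{O(1)}$, $\|\theta\|\le1$, and
$$\mathcal E_{\rm PEARL}\sim\inf_{w\in\mathcal W}\mathcal E(w)\sim\frac d{Mn},\qquad \mathcal E_{\rm Fusion}\sim\frac{Md}n. \tag{2}$$

Since PEARL succeeds on an extremal sequence, the failure of another method there cannot be due to a shortage of data.

### 3.2 Pruning the Candidate Pool

**Theorem 1.** For every large $M$ there are matrices $B_1,\dots,B_M$, a sample size $n$, and a target $\theta_S$ for each proper candidate $S$, such that the following hold uniformly in $S$.

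(a) The problems with target $\theta_S$ are extremal.

(b) With probability tending to one,
$$\inf_{w\in\mathcal W:\ w_S=0}\|\hat\theta(w)-\theta_S\|^2\ge(1-o(1))\frac{Md}n .$$

The representations do not depend on $S$. Hence a pool chosen without labels that omits even one proper candidate loses the full factor $M^2$ for some target, however the remaining weights are chosen.

The example also limits what the weights reveal. PEARL's total weight on candidates with $|T|\ge2$ tends to zero in probability (Appendix A.5). So for $|S|\ge2$, the entire gain depends on a candidate whose estimated weight vanishes.

### 3.3 Searching for the Weights

For each target in Theorem 1, some pool of at most $M+1$ candidates suffices. One might hope to find such a pool from the labels.

**Theorem 2.** Suppose that Assumption 1 holds, and let $0<\epsilon<1$. For every weighting algorithm whose running time is at most $2^{(1-\epsilon)M}$ times a polynomial in the input length, there is an extremal sequence on which its excess risk is at least
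$$(1-o(1))\,\mathcal E_{\rm Fusion}=(1-o(1))\,M^2\,\mathcal E_{\rm PEARL}.$$
For polynomial-time weighting algorithms, Assumption 1 can be replaced by $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

The exponent is sharp, since on these problems PEARL can be run in time $2^MM^{O(1)}$ (Appendix A.2). Selection is trivial on them, since Fusion is the best single candidate (Appendix A.4). The difficulty lies in averaging, even though the weight criterion is convex.

### 3.4 Arbitrary Predictors

Theorems 1 and 2 leave open the use of negative weights, ridge penalties, spectral transformations or nonlinear downstream models. The last result covers all of these, provided they run in polynomial time.

**Theorem 3.** Suppose that Assumption 2 holds. Along a sequence $M\to\infty$ there are matrices $B_1,\dots,B_M$, sample sizes $n$, and distributions $\pi_M$ of targets with the following properties.

(a) The problems are extremal, uniformly over $\theta$ in the support of $\pi_M$.

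(b) Every polynomial-time predictor, and every family of polynomial-size circuits, satisfies
$$E_{\theta\sim\pi_M}\,\mathcal E\ge(1-o(1))\frac{Md}n .$$

The hard distribution does not depend on the predictor. Together with Proposition 1, this identifies $(1+o(1))M^2$ as the best ratio to the oracle that can be guaranteed in polynomial time when $D/n\to0$, under Assumption 2. This remains so if one considers only problems on which PEARL attains the oracle.

## 4 Examples

### 4.1 From Affine Subspaces to Representations

We first reduce the statistical question to a deterministic one. Define
$$\vartheta=\sqrt n\,\theta,\qquad r_T=(I-P_T)\vartheta,\qquad \Psi(w)=\Big\|\sum_Tw_Tr_T\Big\|^2+\operatorname{tr}P_w^2 .$$

**Lemma 1.** Consider a sequence of problems with $M\to\infty$ and
$$M\le D^{1/12},\qquad D^2\le n\le D^{O(1)},\qquad\|\theta\|\le1,\qquad\max_T\|r_T\|^2\le D^{9/8}.$$

(a) With probability tending to one, $\sup_{w\in\mathcal W}\big|n\|\hat\theta(w)-\theta\|^2-\Psi(w)\big|=o(d/M)$.

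(b) If $\min_w\Psi(w)\le(1+o(1))d/M$, then $D\sim Md$ and (2) holds.

Next we give a way to prescribe the residuals $r_T$. A *blueprint* in a coordinate space $H$ consists of the following rational data:

- for each $m\in[M]$, an *anchor* $v_m\in H$ and a subspace $U_m\subseteq H$;
- a list of *gates* $(\Phi_\alpha,o_\alpha)$, where $o_\alpha\in H$ is the output and $\Phi_\alpha$ is a monotone formula in the indicators $[m\in T]$.

It assigns to each candidate the affine subspace
$$A_T=\operatorname{aff}\{v_m:m\in T\}+\sum_{m\in T}U_m+\operatorname{span}\{o_\alpha:\Phi_\alpha(T)=1\}.$$
Let $\bar r_T(z)=z-\operatorname{proj}_{A_T}z$. If $\Pi_T$ projects onto the direction space of $A_T$, then
$$\bar r_T(z)=\bar r_T(0)+(I-\Pi_T)z,\qquad\|\bar r_T(z)\|\le\|z-v_m\|\quad(m\in T). \tag{3}$$

**Lemma 2.** Let $d\ge M$. Suppose that $A_{[M]}=H$, that all anchors and outputs have norm at most $d$, and that
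$$1+\dim U_m+\#\{\text{leaves labeled }m\}\le d\quad\text{for every }m.$$
Then one can construct in polynomial time matrices $B_m$ as in Section 2.1, in a coordinate space containing $H$ and a further unit coordinate vector $e_0$, with the following property. For every $z\in H$ with $\|z\|\le d$, the target $\vartheta=4d^3e_0+z$ satisfies
$$\|r_T-\bar r_T(z)\|\le1\quad\text{for all }T.$$

We always use Lemma 2 with $\sqrt n=5Kd^3$. Then $\|\theta\|\le1$ and $D^2\le n\le D^{O(1)}$. We have not optimized the exponents below.

### 4.2 A Hidden Candidate

**Example 1.** Let $F_1,\dots,F_\ell$ be monotone formulas that vanish on singletons, with $F_1(T)=[|T|\ge2]$. Let $Q$ be an integer bound on their total number of leaves, with $M\le Q\le M^{O(1)}$. Write $\chi_T=(F_1(T),\dots,F_\ell(T))$.

Let $H=\mathbb R^M\oplus\mathbb R^\ell$, with coordinate vectors $e_1,\dots,e_M$ and $g_1,\dots,g_\ell$. Regard $\chi_T$ as a vector in the second summand. With $\mathbf 1=\sum_me_m$, set
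$$v_m=e_m-\mathbf 1/M,\qquad U_m=\operatorname{span}\{\mathbf 1\}.$$
For each $\alpha\le\ell$ and $m\le M$, include the gate with formula $F_\alpha\wedge[m\in T]$ and output $g_\alpha+v_m$. Given a pattern $\chi^*\in\{0,1\}^\ell$ with $\chi_1^*=1$, put
$$z=-\lambda\chi^*,\qquad\lambda=Q^{-6}.$$
Multiply the anchors and $z$ by $\rho=Q^{78}$, which multiplies every $\bar r_T(z)$ by $\rho$. Then apply Lemma 2 with $d=Q^{140}$.

**Lemma 3.** In Example 1 the following hold as $M\to\infty$, uniformly over the formulas and the pattern.

(a) If $\chi_S=\chi^*$ for some proper $S$, the problems are extremal.

(b) If $w_T=0$ for all proper $T$ with $\chi_T=\chi^*$, then $\Psi(w)\ge(1-o(1))D$.

(c) If $z$ is replaced by $0$, the problems are extremal, and $\Psi(w)\ge(1-o(1))D$ whenever $w$ vanishes on some singleton.

### 4.3 A Pseudorandom Target

To obtain the leading constant in Theorem 3, the target must look random in almost all $D$ coordinates. We achieve this with one small generator, which different candidates reuse with different keys.

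**Example 2.** Take $G_1,\dots,G_L$ from Assumption 2 with $a=360$, and set
$$q=k^3,\quad L=q^{120},\quad d=L+1,\quad M=q+4k^2+1,\quad\eta=1/q,\quad\rho=q^5 .$$
Let $H$ have coordinate vectors $o_i$ and $g_{j,i}$ for $i\le L$ and $j\le q$. Put $o=\sum_io_i$. There are three kinds of representation.

- *Carriers* $j=1,\dots,q$ have anchor $-\rho o$ and subspace $U_j=\operatorname{span}\{g_{j,i}+\eta o_i:i\le L\}$.
- *Switches* are indexed by a sign $\sigma\in\{+,-\}$, one of the $2k$ literals, and a position $t\le k$. They have anchor $-\sigma\rho o$ and zero subspace.
- One *offset* has anchor $q\sum_{j\le q}\bar r_{\{j\}}(0)$ and zero subspace. Its anchor depends only on the carriers.

For each $i$ and $\sigma$, write $\neg G_i$ as a formula with at most $k$ leaves. Replace its $t$-th leaf by the switch with sign $\sigma$, that leaf's literal, and position $t$. This gives a monotone gate, and we assign it the output $o_i$. Each switch labels at most $L$ leaves.

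Let $b=2\lfloor\log_2k\rfloor$ and $h=2^{-b/2}$. For keys $u_{j,l}\in\{0,1\}^k$ with $j\le q$ and $0\le l<b$, define
$$z=\sum_{j,i}z_{j,i}\,g_{j,i},\qquad z_{j,i}=h\sum_{l=0}^{b-1}2^lG_i(u_{j,l}). \tag{4}$$
Apply Lemma 2.

**Lemma 4.** The problems in Example 2 are extremal, uniformly over the keys.

## 5 Summary

For Gaussian linear representations of equal dimension and large samples, oracle averaging over all concatenations can reduce the excess risk of Fusion by a factor of $(1+o(1))M^2$ and no more. There are problems on which cross-validation attains this factor. In the worst case the whole gain is lost by deleting one candidate. Under Assumption 1 it is lost by any exponentially faster search for the weights, and under Assumption 2 by any polynomial-time predictor.

Our examples use representations that nearly share a dominant direction and whose dimension is a large power of $M$. They do not say that pruning fails on typical data. It remains to find how small the dimension can be, and which verifiable conditions on correlated representations make pruning safe.

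## Appendix A Proofs

Constants may depend on $K$. Inequalities are asserted for all sufficiently large $M$.

### A.1 Proof of Proposition 1

Write $\hat\theta_T=C_TY$, where $C_T=B(B^TX^TXB)^{-1}B^TX^T$ for a basis matrix $B$ of $V_T$. Then $\operatorname{tr}(C_TX)=\dim V_T\ge d$. Put $C_w=\sum_Tw_TC_T$. Given $X$, the covariance of $\hat\theta(w)$ is $C_wC_w^T$, so $\mathcal E(w)\ge E\|C_w\|_F^2$. By the Cauchy–Schwarz inequality,
$$d^2\le\{E\operatorname{tr}(C_wX)\}^2\le E\|C_w\|_F^2\cdot nD .$$
This proves the first claim. The second is the inverse Wishart identity $E\operatorname{tr}(X^TX)^{-1}=D/(n-D-1)$. ∎

The same identity, applied within $V_T$, shows that each single candidate has excess risk at least $d/n$. This gives the factor $M$ for selection mentioned in Section 1.

### A.2 Proof of Lemma 1

We use two standard bounds.

- The singular values of an $s\times D$ standard Gaussian matrix, $s\ge D$, lie in $\sqrt s\pm2\sqrt D$ with probability at least $1-2e^{-D/2}$ (Davidson and Szarek, 2001).
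- For $g\sim N(0,I_D)$ and $\|A\|_{\rm op}\le1$, we have $|g^TAg-\operatorname{tr}A|\le CD^{3/4}$ with probability at least $1-2e^{-\sqrt D}$. This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

*Step 1: the fitted coefficients.* Consider the full sample or one of the $K$ training samples, of size $s\asymp n$. Its sample second-moment matrix satisfies $\|\hat\Sigma-I\|_{\rm op}=O(D^{-1/2})$, because $n\ge D^2$. On this sample, write $X^T\boldsymbol\varepsilon/\sqrt s=\hat\Sigma^{1/2}g$. Then $g\sim N(0,I_D)$, and $\|g\|\le2\sqrt D$ with probability at least $1-e^{-D/2}$.

Let $a_T=\sqrt n(\hat\theta_T-\theta)$ for the fit on this sample. The normal equations and the identity $(I-P_T)a_T=-r_T$ give
$$a_T=-r_T+\sqrt{n/s}\,P_T\hat\Sigma^{1/2}g-P_T(\hat\Sigma-I)a_T .$$
Hence, uniformly in $T$,
$$\|a_T\|=O(D^{9/16}),\qquad\big\|a_T+r_T-\sqrt{n/s}\,P_Tg\big\|=O(D^{1/16}).$$

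For each pair of candidates $T,T'$, except with probability $4e^{-\sqrt D}$,
$$|\langle r_T,P_{T'}g\rangle|=O(D^{13/16}),\qquad|g^TP_TP_{T'}g-\operatorname{tr}P_TP_{T'}|=O(D^{3/4}).$$
Take a union bound over the fewer than $4^M$ pairs, and average with weights $w_Tw_{T'}$. With $a(w)=\sum_Tw_Ta_T$, we obtain, uniformly in $w$,
$$\|a(w)\|^2=\Big\|\sum_Tw_Tr_T\Big\|^2+\frac ns\operatorname{tr}P_w^2+O(D^{13/16}). \tag{5}$$
Since $d/M\ge D/M^2\ge D^{5/6}$, the remainder is $o(d/M)$. Taking $s=n$ proves (a).

*Step 2: the criterion.* Let $X_\kappa$, $\boldsymbol\varepsilon_\kappa$ and $\hat\Sigma_\kappa$ refer to fold $\kappa$, and let $a^{(\kappa)}$ refer to the fits without that fold. Then
$$n\,\mathrm{CV}(w)-\|\boldsymbol\varepsilon\|^2=\frac1K\sum_\kappa a^{(\kappa)}(w)^T\hat\Sigma_\kappa a^{(\kappa)}(w)-\frac2{\sqrt n}\sum_\kappa\boldsymbol\varepsilon_\kappa^TX_\kappa a^{(\kappa)}(w).$$
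Again $\|\hat\Sigma_\kappa-I\|_{\rm op}=O(D^{-1/2})$. Given $X$ and the noise outside fold $\kappa$, the variable $\boldsymbol\varepsilon_\kappa^TX_\kappa a_T^{(\kappa)}/\sqrt n$ is centered Gaussian. Its variance is $O(D^{9/8})$ under the preceding bounds. By a union bound, all these variables are $O(D^{13/16})$. With (5), this gives, uniformly in $w$,
$$n\,\mathrm{CV}(w)-\|\boldsymbol\varepsilon\|^2=\Psi(w)+\frac{\operatorname{tr}P_w^2}{K-1}+o(d/M). \tag{6}$$
All the bounds hold on an event $\Omega$ with $P(\Omega^c)=O(4^Me^{-\sqrt D})\le e^{-\sqrt D/2}$.

*Step 3: the selected weights.* Every $w$ satisfies
$$\Psi(w)\ge\operatorname{tr}P_w^2\ge(\operatorname{tr}P_w)^2/D\ge d^2/D\ge d/M. \tag{7}$$
Under the hypothesis of (b), this forces $D\sim Md$. Let $w^\circ$ minimize $\Psi$. On $\Omega$, (6) and (7) give
$$\Psi(\hat w)+\frac{d/M}{K-1}\le\frac K{K-1}\Psi(w^\circ)+o(d/M).$$
Thus $\Psi(\hat w)\sim d/M$. By (a), the losses at $\hat w$ and at $w^\circ$ are both $(1+o(1))d/(Mn)$ on $\Omega$.

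*Step 4: expectations.* For the full sample,
$$\max_T\|\hat\theta_T-\theta\|\le(\operatorname{tr}\hat\Sigma^{-1})^{1/2}\,\frac{\|X\theta\|+\|\boldsymbol\varepsilon\|}{\sqrt n}.$$
Each diagonal entry of $\hat\Sigma^{-1}$ is distributed as $n/\chi^2_{n-D+1}$, so the right side has fourth moment at most $D^{O(1)}$. The event $\Omega^c$ therefore contributes at most $D^{O(1)}e^{-\sqrt D/4}=o(1/n)$ to the risk of any weights. Together with Proposition 1, this proves (2). ∎

*Running time.* After $t$ steps, the Frank–Wolfe algorithm minimizes CV to within $O(\Delta/t)$, where $\Delta=\max_{T,T'}n^{-1}\sum_i(\tilde y_{i,T}-\tilde y_{i,T'})^2$ (Jaggi, 2013). On $\Omega$ we have $\Delta=O(D^{9/8}/n)=o(1)$, so $n$ steps reach accuracy $1/n$. The proof uses this accuracy only on $\Omega$. Fitting the candidates and running these steps takes time $2^Mn^{O(1)}$.

### A.3 Proof of Lemma 2

*Construction.* Put $\delta=1/(4d^3)$. Convert each $\Phi_\alpha$ into a network with a source and a sink. A leaf labeled $m$ becomes an edge labeled $m$, AND becomes series composition, and OR becomes parallel composition. Then $\Phi_\alpha(T)=1$ exactly when the edges with labels in $T$ connect the source to the sink. Altogether the networks have at most $Md\le d^2$ internal vertices.

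Assign a vector $\phi$ to each vertex. The source gets $0$, the sink gets $\delta o_\alpha$, and each internal vertex gets a new unit coordinate vector. Let the $m$-th column space be spanned by

- the vector $e_0+\delta v_m$,
- the subspace $U_m$, and
- the vectors $\phi(\tau)-\phi(\tau')$ for all edges $\tau\tau'$ labeled $m$.

Raise its dimension to $d$ with new *padding* coordinates used by no other representation, and let $B_m$ be a basis matrix. The space $V_{[M]}$ contains $H$, because $A_{[M]}=H$. It then contains $e_0$, every $\phi(\tau)$ and the padding. So the $B_m$ span the whole coordinate space.

*Residuals.* The padding is orthogonal to $\vartheta$ and to all other columns, so we may ignore it. Fix $T$ and an anchor $v=v_{m_0}$ with $m_0\in T$. Let $W$ be spanned by the vectors $v_m-v$, the spaces $U_m$ and the edge vectors labeled $m$, for $m\in T$. Then
$$V_T=W+\operatorname{span}\{e_0+\delta v\},\qquad W\perp e_0 .$$
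Summing edge vectors along a path shows that $o_\alpha\in W$ whenever $\Phi_\alpha(T)=1$. Hence $W$ contains the direction space of $A_T$. With $r=\bar r_T(z)$, it follows that $(I-P_W)(z-v)=(I-P_W)r$.

For a gate with $\Phi_\alpha(T)=0$, let $N_\alpha$ be the set of internal vertices joined to its sink by edges with labels in $T$. Define
$$r'=r+\delta\sum_{\alpha:\ \Phi_\alpha(T)=0}\langle r,o_\alpha\rangle\sum_{\tau\in N_\alpha}\phi(\tau).$$
In such a network, $\langle r',\phi(\cdot)\rangle$ equals $\delta\langle r,o_\alpha\rangle$ on the component of the sink and $0$ elsewhere. In a network with $\Phi_\alpha(T)=1$ it vanishes everywhere, since $r\perp o_\alpha$. So $r'$ is orthogonal to every edge vector with label in $T$, and hence to $W$. Since $\|r\|\le2d$,
$$\|P_Wr\|\le\|r-r'\|\le\delta\cdot2d^2\cdot d=1/2 .$$

Finally, let $u=(I-P_W)v$. Then $V_T$ is the orthogonal sum of $W$ and the line through $e_0+\delta u$. Since $\vartheta-(z-v)=(e_0+\delta v)/\delta$ lies in $V_T$, we have $r_T=(I-P_T)(z-v)$. This differs from $(I-P_W)(z-v)$ by the projection of $z-v$ onto that line. The projection has norm at most $\delta|\langle z-v,u\rangle|\le2\delta d^2\le1/2$. Therefore $\|r_T-r\|\le1$. ∎

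### A.4 Proof of Lemma 3

Here $\bar r_T$ refers to the blueprint before multiplication by $\rho$.

*Hypotheses of the lemmas.* The gates have at most $M(Q+\ell)\le2Q^2$ leaves. The direction space of $A_{[M]}$ contains $\mathbf 1$, all $v_m-v_{m'}$ and all $g_\alpha+v_m$, so it is $H$. Thus Lemma 2 applies. By (3), $\|r_T\|^2\le9\rho^2\le d^{9/8}$, so Lemma 1 applies as well. At most $5Q^2$ coordinates are not padding.

*Residuals at zero.* Let $c_T=|T|^{-1}\sum_{m\in T}v_m$ and $s_T=\|c_T\|^2=1/|T|-1/M$. The direction space of $A_T$ is spanned by $\mathbf 1$, the differences $v_m-v_{m'}$ within $T$, and the vectors $g_\alpha+c_T$ with $F_\alpha(T)=1$. Let $|\chi_T|$ be the number of ones in $\chi_T$, and put $\beta_T=s_T/(1+|\chi_T|s_T)$. The point
$$c_T-\beta_T\sum_{\alpha:\ F_\alpha(T)=1}(g_\alpha+c_T)$$
lies in $A_T$ and is orthogonal to all these spanning vectors. Therefore
$$\bar r_T(0)=-\frac{c_T}{1+|\chi_T|s_T}+\beta_T\chi_T,\qquad \beta_T\ge\frac1{M^2+\ell}\ge\frac1{2Q^2}\quad\text{for proper }T. \tag{8}$$
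By (3), $\|\bar r_T(0)\|\le1$ and $\|\bar r_T(z)-\bar r_T(0)\|\le\lambda\sqrt Q$. For singletons, $\bar r_{\{m\}}(z)=z-v_m$.

*Part (a).* If $\chi^*_\alpha=0$, then $g_\alpha$ is orthogonal to $z$ and to $A_S$. If $\chi^*_\alpha=1$, then $\langle\bar r_S(z),g_\alpha\rangle=-\langle\bar r_S(z),c_S\rangle$, which does not depend on $\alpha$. Hence
$$\bar r_S(z)=p+\beta\chi^*,\qquad p\in\mathbb R^M,\quad p\perp\mathbf 1,\quad\|p\|\le2,\quad\beta\ge\frac1{3Q^2}.$$
Let $\omega=\lambda/(\lambda+\beta)\le3Q^{-4}$, and define
$$w_S=\omega,\qquad w_{\{m\}}=\frac{1-\omega}M+\omega p_m .$$
These weights are nonnegative and sum to one. Since $\sum_mv_m=0$ and $\sum_mp_mv_m=p$,
$$\sum_Tw_T\bar r_T(z)=-(1-\omega)\lambda\chi^*-\omega p+\omega(p+\beta\chi^*)=0 .$$
The bias term of $\Psi(w)$ is thus at most $1$.

On the padding of representation $m$, the matrix $P_w$ acts as the scalar $\sum_{T\ni m}w_T\le1/M+3\omega$. On the remaining coordinates it has operator norm at most $1$. Hence
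$$\Psi(w)\le1+5Q^2+Md\,(1/M+9Q^{-4})^2=(1+o(1))\,d/M .$$
Lemma 1(b) gives the claim.

*Part (b).* Define
$$a=2\sum_\alpha(1-2\chi^*_\alpha)g_\alpha+(2|\chi^*|-1)g_1,\qquad\|a\|\le4Q .$$
For a binary vector $\chi$ with $\chi_1=1$, we have $\langle a,\chi\rangle=2\|\chi-\chi^*\|^2-1$. For a singleton, $\langle a,z-v_m\rangle=\lambda$. For a proper $T$ with $|T|\ge2$ and $\chi_T\ne\chi^*$, (8) gives
$$\langle a,\bar r_T(z)\rangle\ge\frac1{2Q^2}-4Q^{3/2}\lambda\ge\lambda .$$
Thus every proper $T$ in the support of $w$ satisfies
$$\Big\langle\frac a{\|a\|},r_T\Big\rangle\ge\frac{\rho}{4Q^7}-1=\frac{Q\sqrt d}4-1\ge\frac{\sqrt{QD}}5. \tag{9}$$
Let $\mu=w_{[M]}$. Since $r_{[M]}=0$ and $P_w\succeq\mu I$,
$$\Psi(w)\ge D\Big\{\frac Q{25}(1-\mu)^2+\mu^2\Big\}\ge\frac Q{Q+25}\,D. \tag{10}$$

*Part (c).* With $z=0$, uniform weights on the singletons give $\sum_Tw_T\bar r_T(0)=0$. Extremality follows as in (a). Now suppose that $w_{\{m_0\}}=0$, and take $a=g_1+Q^{-3}v_{m_0}$, so that $\|a\|\le2$. For $m\ne m_0$,
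$$\langle a,-v_m\rangle=Q^{-3}/M\ge Q^{-4}.$$
For a proper $T$ with $|T|\ge2$,
$$\langle a,\bar r_T(0)\rangle\ge\beta_T-Q^{-3}\ge Q^{-4}.$$
So (9) and (10) hold again. ∎

In the setting of (a), every proper candidate has $\|r_T\|^2\ge QD/25$. This follows from (9) if $\chi_T\neq\chi^*$, and from $\beta\ge1/(3Q^2)$ otherwise. Hence Fusion is the best single candidate.

### A.5 Proof of Theorem 1

Use Example 1 with $\ell=M+1$ and
$$F_1=\bigvee_{m<m'}\big([m\in T]\wedge[m'\in T]\big),\qquad F_{1+m}=[m\in T]\wedge F_1 .$$
We may take $Q=2M^3$. For $|T|\ge2$, the pattern $\chi_T$ determines $T$.

If $|S|\ge2$, choose $\chi^*=\chi_S$ and apply Lemma 3(a) and (b). If $|S|=1$, choose $z=0$ and apply Lemma 3(c). The matrices and the sample size do not depend on $z$. Lemma 1(a), together with $D\sim Md$, turns the lower bound on $\Psi$ into assertion (b). ∎

For the remark on the weights, the padding alone gives $\operatorname{tr}P_w\ge(d-5Q^2)\sum_Tw_T|T|$. Since $\Psi(\hat w)\sim d/M$ on $\Omega$, (7) forces $\sum_T\hat w_T|T|\to1$ in probability.

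### A.6 Proof of Theorem 2

Choose $c$ from Assumption 1 for $\epsilon/2$. Let $\varphi$ be a $c$-CNF formula on $M$ variables without repeated clauses, so that its size is $M^{O(1)}$. Identify an assignment with its set $T$ of true variables.

Threshold functions have monotone formulas of polynomial size that can be built in polynomial time. This follows from the sorting networks of logarithmic depth of Ajtai, Komlós and Szemerédi (1983).

For $2\le t\le M-1$, let $\varphi_t$ be the monotone formula obtained by replacing each negative literal $[m\notin T]$ by $[|T\setminus\{m\}|\ge t]$. It agrees with $\varphi$ on sets of size $t$. Use Example 1 with
$$F_1=[|T|\ge2],\qquad F_2=\varphi_t\wedge[|T|\ge t],\qquad F_3=[|T|\ge t+1],\qquad\chi^*=(1,1,0).$$
Then $\chi_T=\chi^*$ exactly when $T$ is a satisfying assignment of size $t$. The problem, including its target, is built from $(\varphi,t)$ in polynomial time, so its data can be simulated.

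Call $(\varphi,t)$ *solvable* if such an assignment exists. Let $p(\varphi,t)$ be the probability that the weighting algorithm gives positive weight to at least one of them.

Suppose that $p(\varphi,t)\ge1/M$ for all solvable pairs with $M$ large. Given $\varphi$, test the $M+2$ assignments of size $0$, $1$ and $M$ directly. For each other size $t$, run the algorithm on $3M$ independent simulated samples and test every set that it prints. If $\varphi$ is satisfiable, this finds a satisfying assignment with probability at least $2/3$. It takes time $2^{(1-\epsilon)M}M^{O(1)}$, which contradicts Assumption 1.

Hence for infinitely many $M$ there is a solvable pair with $p(\varphi,t)<1/M$. The corresponding problems are extremal by Lemma 3(a). With probability $1-o(1)$, the printed weights satisfy the hypothesis of Lemma 3(b) and the event in Lemma 1(a) occurs. The loss is then at least $(1-o(1))Md/n$. Taking expectations proves the first assertion.

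For a polynomial-time algorithm, take $c=3$. The same reduction would then put 3-SAT in $\mathsf{BPP}$. ∎

### A.7 Proof of Lemma 4

*Hypotheses of the lemmas.* All gates are on for $T=[M]$, so $A_{[M]}=H$. Each $z_{j,i}$ lies in $[0,k]$, so $\|z\|\le k\sqrt{qL}$. All anchors have norm at most $q^7\sqrt L\le d$. Thus Lemma 2 applies. By (3), $\|r_T\|^2\le9q^{14}L\le d^{9/8}$, so Lemma 1 applies too. Since $M\sim q$, it remains to find $w$ with $\Psi(w)\le(1+o(1))L/q$.

*Residuals at zero.* For a key $u$, let $T^\sigma(u)$ be the set of switches of sign $\sigma$ whose literals are true at $u$. This set turns on the $i$-th gate of sign $\sigma$ exactly when $G_i(u)=0$, and it turns on no gate of the other sign. Projecting separately in each plane $\operatorname{span}\{o_i,g_{j,i}\}$ gives
$$\bar r_{\{j\}\cup T^+(u)}(0)=\frac\rho{1+\eta^2}\sum_iG_i(u)(o_i-\eta g_{j,i}),\qquad\bar r_{T^-(u)}(0)=-\rho\sum_iG_i(u)\,o_i .$$
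Consequently,
$$(1+\eta^2)\,\bar r_{\{j\}\cup T^+(u)}(0)+\bar r_{T^-(u)}(0)=-\rho\eta\sum_iG_i(u)\,g_{j,i}. \tag{11}$$

*Weights.* Put $\gamma_l=(1-1/q)h2^l/(\rho\eta)$. Define unnormalized weights $\tilde w$ as follows, adding weights when sets coincide:

- $1/q$ on each carrier singleton;
- $q^{-2}$ on the offset singleton;
- for each $(j,l)$, weight $(1+\eta^2)\gamma_l$ on $\{j\}\cup T^+(u_{j,l})$ and weight $\gamma_l$ on $T^-(u_{j,l})$.

The total weight outside the carrier singletons is
$$\omega\le q^{-2}+3kq^2/\rho\le2q^{-2}.$$
Let $w=\tilde w/(1+\omega)$. Normalization only decreases the two norms bounded below.

*Bias.* At $z=0$, the offset cancels the carrier singletons. By (4) and (11), $\sum_T\tilde w_T\bar r_T(0)=-(1-1/q)z$. Then (3) gives
$$\Big\|\sum_T\tilde w_T\bar r_T(z)\Big\|\le\frac1q\Big\|z-\sum_j\Pi_{\{j\}}z\Big\|+\omega\|z\| .$$
The vector
$$z-\sum_j\Pi_{\{j\}}z=\frac{\eta^2z-\eta\sum_i\big(\sum_jz_{j,i}\big)o_i}{1+\eta^2}$$
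has norm at most $(\eta^2+\eta\sqrt q)\|z\|\le2q^{-1/2}\|z\|$. Since $k=q^{1/3}$,
$$\Big\|\sum_Tw_Tr_T\Big\|\le1+4q^{-3/2}k\sqrt{qL}=o\big(\sqrt{L/q}\big).$$

*Variance.* A carrier labels no leaf and needs no padding. Hence $P_{\{j\}}-\Pi_{\{j\}}$ is a projection of rank one. Also $\operatorname{tr}\Pi_{\{j\}}=L$, and $\operatorname{tr}(\Pi_{\{j\}}\Pi_{\{j'\}})\le L\eta^4$ for $j\ne j'$. Therefore
$$\|P_w\|_F\le\sqrt{L/q+L\eta^4}+1+\omega\sqrt{Md}=(1+o(1))\sqrt{L/q}.$$
Lemma 1(b) completes the proof. ∎

### A.8 Proof of Theorem 3

Use Example 2, and let $\pi_M$ be the law of $\theta$ when the keys are independent draws from $\mathcal K_k$. Part (a) is Lemma 4.

*Step 1: truly random bits.* Replace the $qbL$ bits $G_i(u_{j,l})$ in (4) by independent uniform bits. The $z_{j,i}$ are then independent and uniform on the grid $\{0,h,\dots,h^{-1}-h\}$, and we still have $\|\theta\|\le1$. Since $x_{\rm new}$ is isotropic and independent of the sample and the target, every predictor satisfies
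$$nE(\hat y-\theta^Tx_{\rm new})^2\ge\sum_{j,i}E\operatorname{Var}(z_{j,i}\mid X,Y).$$

Revealing all other coordinates of $z$ can only decrease a term of this sum. Given these coordinates and $X$, a sufficient statistic for $z_{j,i}$ is $Z\sim N(z_{j,i},1/t)$. Here $nt\sim\chi_n^2$ is the squared norm of the corresponding column of $X$. The posterior mass at a grid point $s$ is proportional to $\exp\{-t(s-Z)^2/2\}$.

We have $h\to0$. In probability, $t\to1$ and the distances from $Z$ to both ends of the grid tend to infinity, with $Z$ between them. By convergence of Riemann sums, the posterior variance tends to $1$ in probability. All $qL$ terms have the same distribution, so Fatou's lemma gives, uniformly over predictors,
$$E(\hat y-\theta^Tx_{\rm new})^2\ge(1-o(1))\frac{qL}n=(1-o(1))\frac{Md}n. \tag{12}$$

*Step 2: truncation.* Let $\Lambda=\min\{(\hat y-\theta^Tx_{\rm new})^2,16D\}$, and let $\check y$ be $\hat y$ clipped to $[-\|x_{\rm new}\|,\|x_{\rm new}\|]$. Since $\|\theta\|\le1$, clipping does not increase the error, and the squared error after clipping is at most $4\|x_{\rm new}\|^2$. Hence
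$$\Lambda\ge(\check y-\theta^Tx_{\rm new})^2-4\|x_{\rm new}\|^2\,[\|x_{\rm new}\|^2>4D].$$
The last term has expectation exponentially small in $D$. Applying (12) to $\check y$ shows that $E\Lambda\ge(1-o(1))Md/n$ under uniform bits.

*Step 3: pseudorandom bits.* Fix a polynomial-size predictor and consider the following test on strings of $qbL$ bits. It forms $\theta$ from the string by (4), simulates the sample and $x_{\rm new}$, runs the predictor, and accepts with probability $\Lambda/(16D)$. The test has size polynomial in $k$.

Replace the $qb$ independent generator outputs by uniform strings, one at a time. By Assumption 2, the acceptance probability changes in total by $k^{-\omega(1)}$. Since $D$ and $n$ are polynomial in $k$, the value of $E\Lambda$ changes by $o(1/n)$. The excess risk under $\pi_M$ is at least $E\Lambda$, and is therefore at least $(1-o(1))Md/n$. ∎

## References

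Ajtai, M., J. Komlós and E. Szemerédi (1983). Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1–19.

Belovs, A. and B. W. Reichardt (2012). Span programs and quantum algorithms for st-connectivity and claw detection. *European Symposium on Algorithms*.

Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Cui, B. and Y. Yang (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Daniely, A. and G. Vardi (2021). From local pseudorandom generators to hardness of learning. *Conference on Learning Theory*.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Foster, D., H. Karloff and J. Thaler (2015). Variable selection is hard. *Conference on Learning Theory*.

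Gupte, A., N. Vafa and V. Vaikuntanathan (2024). Sparse linear regression and lattice problems. *Theory of Cryptography Conference*.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Impagliazzo, R. and R. Paturi (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 367–375.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *International Conference on Machine Learning*.

Karchmer, M. and A. Wigderson (1993). On span programs. *Structure in Complexity Theory Conference*.

Kharitonov, M. (1993). Cryptographic hardness of distribution-specific learning. *ACM Symposium on Theory of Computing*.

Li, W., S. Gong and X. Zhang (2025). PEARL: performance-enhanced aggregated representation learning. arXiv:2509.24312.

Lin, H., V. Mirrokni and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

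Liu, Y. and B. Jiang (2026). When more foundation models means less: diagnosing and addressing multi-view fusion failure. arXiv:2608.17490.

Naor, M. and O. Reingold (2004). Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM* 51, 231–262.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM* 27, 1134–1142.

Zhang, Y., M. J. Wainwright and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*.

Zhu, R., H. Wang, X. Zhang and H. Liang (2023). A scalable frequentist model averaging method. *Journal of Business & Economic Statistics* 41.
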